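\documentclass[11pt,aps,pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm,bbm}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\avg}{\operatorname{Avg}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ms}[1]{\mathsf{#1}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\veps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Universality of barren-plateau-free quantum circuits: Emulating cost landscapes without fixed gates in the Riemannian formulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The trainability of a quantum circuit is usually judged by Haar-measure variances of its cost function and gradient. We show that favorable variances are compatible with a very general landscape at the end of training. Given a circuit of fixed and independently variable one- and two-qubit gates with a local cost, we construct a two-dimensional host circuit and a geometrically local Hamiltonian. The host has no fixed gates: each gate ranges over a full unitary group of bounded dimension. Its single-gate variances are at least inverse polynomial, and its cost can be estimated classically in polynomial time at Haar-random points. Yet \emph{every} point that is second-order stationary to a suitable inverse-polynomial tolerance lies on a rescaled copy of the given landscape, accurate to a prescribed inverse-polynomial resolution, and decodes to an approximate local minimum of it. Fixed gates can thus be replaced by energy terms without creating poor local minima. In particular, finding an approximate local minimum of such a host is BQP-hard, while a quantum computer finds one in polynomial time from any initialization. The circuits are noiseless, the Hamiltonians are engineered, and the constants and polynomial degrees are very large.
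\end{abstract}

\maketitle

\section{Introduction}
Variational quantum algorithms tune the gates of a circuit to minimize an expectation value. They are hampered by barren plateaus, where typical gradients are exponentially small in the system size \cite{McClean}. Arrasmith \emph{et al.} tied this effect to concentration of the cost function \cite{Arrasmith}. Miao and Barthel sharpened the connection in the Riemannian formulation, where each variable gate is a point of a unitary group \cite{MiaoBarthel}. They also cautioned that these variances do not measure the role of local minima or the course of an optimization. What kind of landscape can an optimizer meet once it has left the typical points?

The question is most pressing for the circuits that look best on average. Important families of isometric tensor networks and circuits of finite local depth are free of barren plateaus \cite{BarthelMiao,Zhang}. They have no fixed gates and can be initialized from the Haar measure. Cerezo \emph{et al.} argued that the structures which remove barren plateaus tend to permit classical simulation \cite{Cerezo}. Angrisani \emph{et al.} proved an average-case simulation theorem for locally scrambling circuits. They asked whether training can lead from the random, classically tractable region to an optimal region that is intractable \cite{Angrisani}.

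Earlier hardness results leave this open for circuits in which all gates are free. The trainable and classically hard models of Ref.~\cite{GilFuster} place the hard computation in gates that are not trained. Local Hamiltonians can encode universal computations in their ground states, including tensor network states \cite{Biamonte,Anshu,Malz}, but this does not control the local minima of a circuit ansatz. Chen \emph{et al.} showed that finding local minima under thermal perturbations is universal for quantum computation, and that it is classically easy under local unitary perturbations of the state \cite{Chen}. For circuits, poor local minima can abound \cite{Anschuetz}, and locating global or even exact local minimizers is NP-hard \cite{Bittel,Koh}.

Here we prove that barren-plateau-free circuits without fixed gates form a universal class of landscapes, in a sense inspired by universal Hamiltonians \cite{Cubitt}. For any \emph{target} circuit of fixed and independently variable one- and two-qubit gates, we engineer a local Hamiltonian for a \emph{host} circuit of large but bounded-size gates. At every approximate local minimum, the host has acquired all fixed gates of the target and carries a copy of the target landscape at an inverse-polynomial energy scale. No assumption on the initialization or the optimizer is needed. A target with a single variable gate already gives a positive answer to the question of Ref.~\cite{Angrisani} for these Hamiltonians, provided that $\mathrm{BQP}\neq\mathrm{BPP}$.

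\section{Cost function and approximate local minima}
Consider a noiseless circuit that acts on $|0\dots0\ket$ and has variable gates $\bm U=(U_1,\dots,U_K)$ in $\mc M=\mathrm U(N_1)\times\dots\times\mathrm U(N_K)$. Its cost $E(\bm U)$ is the expectation value of an observable in the final state. With Haar-measure averages, the single-gate variances are
\begin{equation}
 V_i=\avg_{\{U_{j\ne i}\}}\var_{U_i}E .
\end{equation}
By Ref.~\cite{MiaoBarthel}, the Riemannian gradient of gate $i$ has variance $2V_i$, and $V_j\le\var E\le\sum_iV_i$ for all $j$.

Along a geodesic through $\bm U$, the cost is
\begin{equation}\label{eq:geo}
 e(t)=E(\mathrm e^{tX_1}U_1,\dots,\mathrm e^{tX_K}U_K),\qquad X_i^\dag=-X_i,\qquad \textstyle\sum_i\|X_i\|\le1,
\end{equation}
where $\|\cdot\|$ is the operator norm. We call $\bm U$ an \emph{$\veps$-local minimum} if
\begin{equation}
 |e'(0)|\le\veps\quad\text{and}\quad e''(0)\ge-\veps
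\end{equation}
for all curves \eqref{eq:geo}. This includes all true local minima, as well as saddle points that are flat to second order.

A \emph{target} $\mc C$ is a circuit on a line of qubits together with an observable $O$. It has at least one layer, and each layer covers all qubits with one-qubit and nearest-neighbor two-qubit gates. Each gate is either fixed, with efficiently computable entries, or varies independently over $\mathrm U(2)$ or $\mathrm U(4)$. Other layouts take this form after inserting fixed swaps and identities. The observable is a sum $O=\sum_jo_j$ of finite-range terms with $o_j\ge0$ and $\sum_j\|o_j\|\le1$. We count the preparation of each qubit as a fixed gate without inputs and write $n$ for the total number of gates. The target cost is $E_{\mc C}(\bm u)$ with $\bm u\in\mc M_{\mc C}$.

\section{Host circuit and Hamiltonian}\label{sec:host}
The host is a circuit of qubits and qutrits in the plane. Each qudit meets at most two gates, so it is an isometric tensor network. Its Hamiltonian makes the gates test one another on rare occasions, in the spirit of circuit self-testing \cite{Magniez}. For a resolution $0<\eta\le1/10$ and a sufficiently small absolute constant $c_0$, set
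\begin{equation}
 \gamma=c_0\eta/n,\qquad w_k=\gamma^{-10^k},\qquad\text{so that}\quad w_{k+1}=w_k^{10}.
\end{equation}
Let $Q=\{0,1,+,-\}$ label the eigenstates of $\sigma_z$ and $\sigma_x$.

\emph{Sources.} A source consists of qubits $a,a',f$ and a qutrit $c$. Variable gates act on $(a,f)$ and $(a',c)$, and then on $(f,c)$. Its Hamiltonian acts on $a,a',c$:
\begin{equation}\label{eq:source}
 h_\mu=(1+2\mu^2)\id-|\phi\ket\bra\phi|+|11\ket\bra11|_{aa'},\qquad
 |\phi\ket=|000\ket+\mu|011\ket+\mu|102\ket .
\end{equation}
We say that the \emph{flag is raised} if $aa'=11$. At every local minimum of $\bra h_\mu\ket$, this has a known probability $p_\mu\in[\mu^4/25,\mu^4]$, and the qubit $f$ carries a copy of the flag (Appx.~\ref{appx:source}).

\emph{Nodes and modes.} Each target gate becomes a \emph{gate node}, called fixed or variable like that gate. Each connection between two target gates is divided into two qubit \emph{wires} by a \emph{relay node}. The out-wires of the last layer are the \emph{output qubits}, and all other wires are \emph{internal}. The nodes have the following \emph{special modes}.
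\begin{itemize}
\item A relay has the modes $\ms{stop}$ and $\ms{send}(q)$ for $q\in Q$.
\item A gate node has a mode $\ms{read}(e)$ for each in-wire $e$. It has modes $\ms{send}(e,q)$ and $\ms{blind}(e,q)$ for each internal out-wire $e$ and $q\in Q$.
\end{itemize}
Each special mode has its own source, with $\mu=w_7^{-1/4}$ for blind modes and $\mu=w_5^{-1/4}$ otherwise. The \emph{mode} of a node is the bit string $x$ of its flags. A single raised flag selects the corresponding special mode, and $x=0$ is called $\ms{pass}$.

Every node is one unconstrained variable gate. It acts on the in-wires, the qubits $f$ of its sources, and fresh qubits. After the gate, the qubit of in-wire $e$ is called the \emph{answer} $\ms A_e$, and the flag qubits form the \emph{label} $\ms L$. The fresh qubits form the out-wires and a \emph{trash} register $\ms T$. We take $\dim\ms T=4D_{\rm in}D_{\rm out}$, where $D_{\rm in}$ is the joint dimension of in-wires and flags, and $D_{\rm out}$ that of out-wires, answers, and label. No gate acts on more than 66 qubits. The host circuit depends only on the layout of the target.

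\emph{Tests.} For each wire we define assignments of modes, a preparation $\ms P(e,q)$ and a readout $\ms R(e)$.
\begin{itemize}
\item Let $e$ run from a gate node $v$ to a relay $r$. Then $\ms P(e,q)$ assigns $\ms{send}(e,q)$ to $v$ and $\ms{stop}$ to the relays feeding $v$. The readout $\ms R(e)$ assigns $\ms{stop}$ to $r$.
\item Let $e$ run from a relay $r$ to a gate node $v$. Then $\ms P(e,q)$ assigns $\ms{send}(q)$ to $r$. The readout $\ms R(e)$ assigns $\ms{read}(e)$ to $v$ and $\ms{stop}$ to the other relay feeding $v$, if there is one.
\item For an output qubit $e$, the readout $\ms R(e)$ is empty and $\ms A_e$ denotes that qubit.
\end{itemize}
A \emph{test} is a list of assignments $\alpha$, each with a projector $P_\alpha$ to be checked. Its operator is
\begin{equation}\label{eq:test}
 \hat T=\avg_\alpha\ \Pr(\alpha)^{-1}\,\Pi_\alpha\otimes(\id-P_\alpha).
\end{equation}
The average is uniform, $\Pi_\alpha$ projects the source qubits $a,a'$ onto the assigned modes, and $\Pr(\alpha)$ refers to independent flags with probabilities $p_\mu$. The tests and their weights $w_T$ are as follows, with all state labels running over $Q$.
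\begin{itemize}
\item[(B)] Weight $w_4$, for each wire $e$ from a gate node to a relay. Assign $\ms{blind}(e,q)$ to the gate node and any of its five special modes to the relay. Check that $\ms A_e$ is in state $|q\ket$.
\item[(C)] Weight $w_2$, for each internal wire $e$. Assign $\ms P(e,q)$ and $\ms R(e)$. Check that $\ms A_e$ is in state $|q\ket$.
\item[(B$'$)] Weight $w_3$. As in (B), but check that $\sigma_y=+1$ on $\ms A_e$.
\item[(C$'$)] Weight $w_1$. As in (C), but check that $\sigma_y=+1$ on $\ms A_e$.
\item[(G)] Weight $1$, for each relay or fixed gate node $v$. Assign $\ms P(e,q_e)$ to its in-wires, $\ms{pass}$ to $v$, and $\ms R(e')$ to its out-wires. Check that the answers $\ms A_{e'}$ are in the state $G_v\bigotimes_e|q_e\ket$. Here $G_v$ is the target gate, or $\id$ for a relay.
\item[(U)] Weight $1$, for each variable gate node $v$. Assign $\ms P(e,q_e)$ to its in-wires and $\ms{pass}$ to $v$. Check that the answers, label, and trash of $v$ are all in state $|0\ket$.
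\item[(A)] Weight $1/w_6$, for each blind mode of a gate node $v$. Assign that mode to $v$ and $\ms P(e,q_e)$ to its in-wires. Check that each answer $\ms A_e$ of $v$ is in state $|q_e\ket$.
\end{itemize}
Let $\hat\ell_v$ project onto the event that the label of node $v$ differs from its mode. The unnormalized Hamiltonian is
\begin{equation}\label{eq:H}
 H=J\sum_{\rm sources}h_\mu+H',\qquad H'=\sum_Tw_T\hat T+\frac1{w_7}\sum_v\hat\ell_v+\gamma\,O .
\end{equation}
Here $O$ acts on the output qubits, and $J$ is a fixed power of $1/\gamma$ chosen in Appx.~\ref{appx:source}. All terms are positive semidefinite and geometrically local, and $\|H'\|\le w_8$. In the theorems, $E$ is the expectation value of $H$ divided by the sum of the norms of its terms, so that $0\le E\le1$.

\section{Local minima of the host}
Our main result is proved in Appx.~\ref{appx:main}.

\begin{theorem}[Emulation of cost landscapes without fixed gates]\label{thm:main}
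There is an absolute constant $c$ with the following property. Given a target $\mc C$ of size $n$ and $0<\eta\le1/10$, one can compute in time $\operatorname{poly}(n/\eta)$ the host of Sec.~\ref{sec:host}, an offset $E_*$, and numbers $\lambda,\veps\ge(\eta/n)^c$. For every $\veps$-local minimum $\bm U$ of the host, there are a point $\bm u\in\mc M_{\mc C}$, classically computable from $\bm U$ in polynomial time, and a smooth embedding $\iota:\mc M_{\mc C}\to\mc M$ with $\iota(\bm u)=\bm U$, such that:

(a) For all $\bm u'\in\mc M_{\mc C}$,
\begin{equation}\label{eq:emulate}
 \big|E(\iota(\bm u'))-E_*-\lambda E_{\mc C}(\bm u')\big|\le\lambda\eta ,
\end{equation}
and the output qubits of the host at $\iota(\bm u')$ are within trace distance $\eta$ of the target state at $\bm u'$.

(b) The point $\bm u$ is an $\eta$-local minimum of $E_{\mc C}$.

(c) If the target has no variable gates and $O$ annihilates its final state, then $H$ is frustration free, and the host state at $\bm U$ has weight at least $1-\eta$ in the ground space of $H$.
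\end{theorem}

Applying (a) at a global minimum gives $|\min E-E_*-\lambda\min E_{\mc C}|\le\lambda\eta$. If all $\eta$-local minima of the target are within $\kappa$ of its optimum, then all $\veps$-local minima of the host are within $\lambda(\kappa+2\eta)$ of the host's optimum. In this sense the host has no poor local minima of its own.

It is easy to enforce gates at the global minimum. Enforcing them at every local minimum meets three obstacles.

First, a gate influences all energy terms downstream, which can hold it in a wrong position. Making each layer dominate the later ones would require exponentially large weights. We use rare modes instead: a mode of small probability barely affects other terms, while Eq.~\eqref{eq:test} gives it full weight in its own tests. Once the special modes work, they shield all tests from upstream changes, and the pass modes become free to follow the weak tests (G) and (U).

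Second, a linear cost function gives a node no reason to choose its mode at random. The sources supply this randomness, because the best state of a source does not fit into the qutrit $c$ and overflows into $f$.

Third, a sender has no reason to signal if its receiver does not listen, and vice versa. Without the tests (A), (B$'$), and (C$'$), such points could be flat to second order. With them, a joint rotation of the two gates has negative curvature.

\section{Haar-measure averages and the complexity of training}
At random points, all hosts are equally well behaved, whatever the target (Appx.~\ref{appx:haar}).

\begin{theorem}[Absence of barren plateaus and average-case simulability]\label{thm:haar}
For every host of Sec.~\ref{sec:host}:

(a) Every gate has $V_i\ge(\eta/n)^{c'}$, with an absolute constant $c'$. The same bound holds for $\var E$ and all single-gate gradient variances.

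(b) For any $0<\theta<1$, a classical algorithm with run time $\operatorname{poly}(n/\eta,1/\theta)$ estimates $E(\bm U)$ within $\theta$, with probability at least $1-\theta$ over Haar-random $\bm U$.
\end{theorem}

Training is nevertheless as powerful as quantum computation (Appx.~\ref{appx:bqp}).

\begin{theorem}[Complexity of finding approximate local minima]\label{thm:bqp}
Let $\veps$ be as in Theorem~\ref{thm:main}.

(a) From any initial point, a descent method that uses only sampled cost values reaches an $\veps$-local minimum of a host, with high probability, in quantum time $\operatorname{poly}(n/\eta)$.

(b) Finding an $\veps$-local minimum of a host with $\eta=1/10$ is BQP-hard. This holds even for hosts whose $\veps$-local minima all have cost within $3\lambda\eta$ of the global minimum.
\end{theorem}

With exact gradients, perturbed Riemannian gradient descent can be used in (a). It visits an approximate second-order stationary point in polynomially many iterations, with high probability, when the pullbacks of a bounded cost have gradients and Hessians with polynomial Lipschitz constants \cite{Criscitiello}. This condition holds here.

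\section{Discussion}
Fixed gates are an obvious way to build a hard problem into a variational circuit, and one might hope that landscapes become simple when every gate is free, the geometry is local, and barren plateaus are absent. Theorem~\ref{thm:main} shows that these conditions do not suffice. The target may be free of traps, have an NP-hard optimum, or be flat almost everywhere at the resolution $\eta$. Its host obeys the same bounds of Theorem~\ref{thm:haar} in all cases. This gives a precise form to the caution expressed in Ref.~\cite{MiaoBarthel}. It also shows that average-case classical simulation cannot be extended to the training of all such circuits unless $\mathrm{BQP}=\mathrm{BPP}$.

The result is one of principle. The gates are large, the couplings span a polynomial range of enormous degree, and the target appears at the small energy scale $\lambda$. The emulation has finite resolution, and we do not claim that optimization trajectories of host and target agree. Shared parameters, hardware noise, and Hamiltonians given by nature are not covered. It would be interesting to know whether two-qubit gates and couplings of comparable strength suffice.

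\appendix

\section{Local minima of a source}\label{appx:source}
In all appendices, constants in $\OO(\cdot)$ are absolute, and $o(1)$ tends to zero with $\gamma$, uniformly in the target. Note that $n\le1/\gamma$. We repeatedly use the following fact.

\emph{(N) If a semidefinite quadratic form vanishes on a vector, then its mixed terms between that vector and all others vanish.}

\begin{lemma}\label{lem:source}
Let $0<\mu\le1/2$. Every $0$-local minimum of $\bra h_\mu\ket$ is a global minimum. At these points, the flag is raised with a probability $p_\mu\in[\mu^4/25,\mu^4]$ that depends only on $\mu$. The qubit $f$ is in one of two orthogonal pure states according to whether the flag is raised.
\end{lemma}
\begin{proof}
The source state is $|\Psi\ket=\sum_{ij}|ij\ket_{aa'}\,G(A|i\ket\otimes B|j\ket)$. Here $G\in\mathrm U(6)$, and $A$ and $B$ are arbitrary $2\times2$ and $3\times2$ matrices of unit Frobenius norm. Put
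\[
 \rho=A^\dag A,\quad \sigma=B^\dag B,\quad \psi=\bra\phi|\Psi\ket\in\CC^2,\quad D=|00\ket\bra0|+\mu|01\ket\bra1|+\mu|10\ket\bra2|.
\]
The function $g=1+2\mu^2-\bra h_\mu\ket=\|\psi\|^2-\rho_{11}\sigma_{11}$ has zero gradient and negative semidefinite Hessian at the given point.

\textbf{(a)} We have $\psi\ne0$. Indeed, if $(A\otimes B)D=0$, then $A|0\ket=B|0\ket=0$ and $g=-1$. Along $A\mathrm e^{\mathrm it\sigma_x}$ we have $g\ge-\cos^2t$, which gives positive curvature. Otherwise $\psi$ is a nonzero complex-linear function of $G$. The tangent vectors at $G$ span all matrices over $\CC$, so $\dot\psi\ne0$ in some direction. If $\psi=0$, this gives $g''=2\|\dot\psi\|^2>0$.

\textbf{(b)} The matrices $A$ and $B$ have rank two. To see this, freeze $\psi$ at its present value and let $L=(A\otimes B)(\bra\psi|\otimes D)$. The function
\[
 \tilde g=2\operatorname{Re}\Tr(GL)-\|\psi\|^2-\rho_{11}\sigma_{11}
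\]
lies below $g$ and touches it at our point. It therefore also has zero gradient and negative semidefinite Hessian. Varying $G$ shows that $GL$ is Hermitian and positive semidefinite, so $GL=(L^\dag L)^{1/2}$.

Let $P$ project onto $\ker L$. Rotations $G\to\mathrm e^{tX}G$ with $X=PXP$ leave $\tilde g$ constant. Take $\dot A$ with $A^\dag\dot A=0$. Both $\dot A$ and $\mathrm i\dot A$ are tangent directions, so (N) gives $PG\dot LP=0$. Thus $\dot L$ maps $\ker L$ into $\ran L$. Since $\ran\dot L\perp\ran L$, it annihilates $\ker L$. The same holds for $\dot B$ with $B^\dag\dot B=0$.

Let $\mc Z=\ran D\cap\ker(A\otimes B)$. As $B$ is not surjective, we conclude that $A\otimes\id$ annihilates $\mc Z$. If $A$ has rank one, then $\id\otimes B$ annihilates $\mc Z$ as well. Now suppose that one of the matrices has rank one. Counting dimensions gives $\mc Z\ne0$, so $A$ has rank one, and then so does $B$. This implies both $\dim\mc Z\ge2$ and $\mc Z\subseteq\ker A\otimes\ker B$, a contradiction.

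\textbf{(c)} The matrices $\rho$ and $\sigma$ are diagonal. With $Y=D^\dag(\rho\otimes\sigma)D>0$, the function $\hat g=(\Tr\sqrt Y)^2-\rho_{11}\sigma_{11}$ bounds $g$ from above. It touches $g$ at our point, because $\|\psi\|^2=\Tr GL=\|\psi\|\Tr\sqrt Y$. Hence $(\rho,\sigma)$ is a critical point of $\hat g$ among positive definite density matrices.

Along $(1-t)\rho+t\sigma_z\rho\sigma_z$, the entry $\rho_{11}$ is constant, and $\Tr\sqrt Y$ has equal values at $t=0$ and $t=1$. By strict concavity, its derivative at $t=0$ is positive unless $Y$ is constant. So $Y_{02}=\mu\rho_{01}\sigma_{00}$ vanishes. Likewise $\sigma_{01}=0$.

\textbf{(d)} Put $x=\sqrt{\rho_{11}/\rho_{00}}$, $y=\sqrt{\sigma_{11}/\sigma_{00}}$, and $s=1+\mu(x+y)$. Then $\hat g$ and its critical-point equations are
\[
 \hat g=\frac{s^2-x^2y^2}{(1+x^2)(1+y^2)},\qquad \mu s-xy^2=\hat gx(1+y^2),\qquad \mu s-x^2y=\hat gy(1+x^2).
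\]
Subtraction gives $x=y$ or $(1+\hat g)xy=\hat g$. In the second case, $\mu s=\hat g(x+y)$ and $s^2=\hat g(1+x^2+y^2+xy)$, whence $x+y=\mu(1-xy)<\mu$. Then $\hat g>1$ and $xy>1/2$, which is impossible. Thus $x=y$, and the equations reduce to
\[
 \mu-x-\mu x^2=x^3/(1+2\mu x).
\]
The left side decreases and the right side increases. The unique positive root lies in $(\mu/2,\mu)$. It fixes $p_\mu=x^4/(1+x^2)^2$ and the value $g_*$ of $g$, which must therefore be the global maximum.

Finally, $G$ maps $\ran L$ onto $\psi\otimes\CC^3$, and $\ran L$ is spanned by the vectors $A|i\ket\otimes B|j\ket$ with $ij\ne11$. By (c), $A|1\ket\otimes B|1\ket$ is orthogonal to them and is mapped into $\psi^\perp\otimes\CC^3$.
\end{proof}

We also need a robust version for the two values of $\mu$ in the host. Let $\Delta$ be the least tolerance for which a point is a $\Delta$-local minimum of $\bra h_\mu\ket$. There is a constant $c_1$ such that, for small $\gamma$,
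\begin{equation}\label{eq:robust}
 \Delta\le\gamma^{c_1}\quad\Longrightarrow\quad \text{a global minimum lies within }1/w_{11},\quad\text{and}\quad g_*-g\le\Delta/w_{11}.
\end{equation}
For fixed $\gamma$, the first conclusion holds for small $\Delta$ by Lemma~\ref{lem:source} and compactness. The second follows from the \L ojasiewicz inequality \cite{Lojasiewicz}: near any point $z$, a real-analytic function obeys $|g-g(z)|^\beta\le C\|\nabla g\|$ with some $\beta<1$. The supremum of the admissible thresholds in $(0,1]$ is thus a positive function of $\gamma$. It is semialgebraic by the Tarski--Seidenberg theorem. A positive semialgebraic function of one variable is bounded below by a power near zero \cite{BCR}, which proves Eq.~\eqref{eq:robust}. We set $J=\gamma^{-c_1}w_9$.

\section{Calibration of one wire}\label{appx:wire}
\begin{lemma}\label{lem:rigid}
Let $G$ be an isometry from $k\le2$ qubits into a space $\mc H$ of dimension at most four. Let $\hat V$ be an isometry from the same qubits into $\mc H\otimes\mc B$. Suppose that $\hat V|q\ket$ fails the check for $G|q\ket$ with probability $f$, on average over $q\in Q^k$. Then $\|\hat V-G\otimes|\xi\ket\|=\OO(\sqrt f)$ for a unit vector $\xi\in\mc B$.
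\end{lemma}
\begin{proof}
The linear map $Z\mapsto\big((\id-G|q\ket\bra q|G^\dag)Z|q\ket\big)_q$ has kernel $\CC G$. Indeed, if $Z|q\ket=z_qG|q\ket$ for all $q$, expanding $|{+}\dots{+}\ket$ shows that the $z_q$ agree on the computational basis. The smallest nonzero singular value of the map depends only on the dimensions. Apply this to each component $\bra j|_{\mc B}\hat V$, sum the squared errors, and normalize $\xi$.
\end{proof}

In a \emph{wire test}, a sender prepares qubit states $\rho_q$, a receiver applies a qubit channel $\mc D$, and the answer is checked against $|q\ket$. Write $q=(b,\pm)$ for the eigenstates of $\sigma_b$ with $b\in\{x,z\}$. Define vectors $r_b,m_b\in\mathbb R^3$ by
\[
 \rho_{b+}-\rho_{b-}=r_b\cdot\sigma,\qquad \mc D^\dag(\sigma_b)=\alpha_b\id+m_b\cdot\sigma .
\]
They are the columns of $3\times2$ matrices $R$ and $M$, with $|r_b|\le1$ and $\|M\|\le1$. The failure probability is
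\begin{equation}
 f=(2-S)/4,\qquad S=\textstyle\sum_br_b\cdot m_b .
\end{equation}
The best response of the sender is to prepare the eigenstates of $m_b\cdot\sigma$. The best response of the receiver is a unitary that realizes a polar isometry of $R$. They increase the score $S$ by
\[
 \Delta_s=\textstyle\sum_b|m_b|-S\qquad\text{and}\qquad\Delta_r=\|R\|_1-S,
\]
respectively. We also put $y=\avg_q\Tr[\sigma_y\mc D(\rho_q)]$.

\begin{lemma}\label{lem:near}
If $S\ge1.95$, then $2-S\le\Delta_s+2\Delta_r$. Moreover, let $F^\dag$ be the receiver's best response. The states $\rho_q$ and the sender's best responses are within $\OO(\sqrt f)$ of $F|q\ket$, and $\mc D$ is within $\OO(\sqrt f)$ of the unitary $F^\dag$ in the sense of Lemma~\ref{lem:rigid}. We call $F$ the \emph{frame} of the wire.
\end{lemma}
\begin{proof}
Take a singular value decomposition $R=\sum_ks_ke_kc_k^T$ and let $\Omega=\sum_ke_kc_k^T$. From $s_1^2+s_2^2\le2$ and $s_1+s_2\ge S$ we get $s_k\ge1/2$. Hence
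\[
 \Delta_r=\textstyle\sum_ks_k(1-e_k\cdot Mc_k)\ge\tfrac12(2-\Tr\Omega^TM).
\]
Together with $\sum_b|m_b|\ge\Tr\Omega^TM$, this proves the first claim. The average infidelity of $\rho_q$ with $F|q\ket$ is $(2-\|R\|_1)/4\le f$. On the inputs $F|q\ket$, the receiver fails with probability $(2-\Tr\Omega^TM)/4\le2f$. This also gives $\|M-\Omega\|=\OO(\sqrt f)$.
\end{proof}

Now let $\rho_q$ be the marginal of a unit vector $\xi_q$. Let the receiver apply an isometry $W$ to the wire and an auxiliary system in a state $\zeta$, and keep one output qubit as the answer. Let $\Pi$ be a projector on its other outputs, and put $\Theta=\Pi+WW^\dag$. The \emph{admissible rotations} are
\begin{equation}\label{eq:rot}
 \xi_q\to\mathrm e^{tX_q}\xi_q,\qquad W\to\mathrm e^{t\Theta X\Theta}W,
\end{equation}
with anti-Hermitian $X_q$ and $X$.

\begin{lemma}\label{lem:saddle}
Suppose that (i) $\Delta_s=\Delta_r=0$, (ii) each $W(\rho_q\otimes\zeta)W^\dag$ is supported in $\ran\Pi$, (iii) $S''(0)\le0$ for all admissible rotations, and (iv) $\|M\|\ge1/10$ or $y\ge1/2$. Then $S=2$.
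\end{lemma}
\begin{proof}
By (i), $r_b=m_b/|m_b|$ whenever $m_b\ne0$, and $Mc_k=e_k$ whenever $s_k>0$. If $R$ has rank two, then $M$ is an isometry and $S=2$. We exclude the other ranks using (N). The mixed term between a rotation of the sender and one of the receiver is $\sum_b\dot r_b\cdot\dot m_b$.

\textbf{Rank zero.} Here $M=0$, so all rotations of the sender leave $S$ constant. Fix $q=(b,\pm)$ and an eigenbasis $|0\ket,|1\ket$ of $\rho_q$ in which $|0\ket$ has nonzero eigenvalue. Write $W_j=W(|j\ket\otimes\id)$. The tangent vectors $\dot\xi_q=z|1\ket\bra0|\xi_q$ with $z\in\CC$ give $\dot\rho_q\propto z|1\ket\bra0|+\text{h.c.}$ The vanishing of all mixed terms means
\[
 \Theta\,[\sigma_b,W_0\zeta W_1^\dag]\,\Theta=0 .
\]
We may replace $\Theta$ by the projector onto $\ran\Pi+\ran W$. This space contains $\ran W_1$ and, by (ii), $\ran(\sigma_bW_0\zeta)$. Multiplying by $W_1$ from the right gives
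\[
 \sigma_bW_0\zeta=W_0\zeta\,W_1^\dag\sigma_bW_1 .
\]
Hence $\sigma_bW_0\zeta^2W_0^\dag$ is Hermitian. So $\sigma_b$ commutes with $W_0\zeta^2W_0^\dag$ and with its square root $W_0\zeta W_0^\dag$. Since $\sigma_b$ anticommutes with $\sigma_y$, we get $\Tr(\sigma_yW_0\zeta W_0^\dag)=0$. Averaging over the eigenvectors and over $q$ gives $y=0$, contrary to (iv).

\textbf{Rank one.} Let $R=s\,ec^T$. Both columns of $M$ are parallel to $e$. Since $Mc=e$ and $\|M\|\le1$, we have $M=ec^T$. For each $b$ with $c_b\ne0$, the states $\rho_{b\pm}$ are the two eigenstates $|e_\pm\ket$ of $e\cdot\sigma$. There is such a $b$, so (ii) holds for every state of the wire.

If $c_b=0$, rotations of $\xi_{b\pm}$ leave $S$ constant. The generator $\mathrm i\sigma_y\Pi$ of the receiver is admissible and gives a nonzero $\dot m_b$ parallel to $e$. By (N), the vectors $\xi_{b\pm}$ are critical points of $\bra e\cdot\sigma\ket$, hence eigenvectors. In either case, all four $\rho_q$ are pure eigenstates of $e\cdot\sigma$.

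Let $|c_\pm\ket$ be the eigenstates of $c\cdot\sigma=c_x\sigma_x+c_z\sigma_z$. Since $\mc D^\dag$ is a contraction, $\mc D^\dag(c\cdot\sigma)=e\cdot\sigma$. Therefore
\[
 W(|e_\pm\ket\otimes\sqrt\zeta)=|c_\pm\ket\otimes T_\pm,\qquad T_\pm^\dag T_\pm=\zeta,\qquad \Pi T_\pm=T_\pm .
\]
The admissible generator $|c_+\ket\bra c_+|\otimes\Pi X\Pi$ commutes with $c\cdot\sigma$ and leaves $S=s\,e\cdot Mc$ constant. It changes $\bra e_-|\mc D^\dag(\sigma_b)|e_+\ket$ at the rate
\[
 \bra c_-|\sigma_b|c_+\ket\,\Tr(XT_+T_-^\dag).
\]
This is nonzero for some $b$ and $X$, since $\|T_+T_-^\dag\|_2^2=\Tr\zeta^2>0$. So $\dot m_b$ has a component orthogonal to $e$. Rotating the pure state $\rho_{b+}$ in that direction gives a nonzero mixed term, contrary to (N).
\end{proof}

In bounded dimensions, all data range over a compact set, and the hypotheses are closed conditions. Hence $S=2-o(1)$ if (iv) holds, the sender's states are pure up to $o(1)$, and (i)--(iii) hold up to $o(1)$ for generators of norm at most one.

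\section{Proof of Theorem~\ref{thm:main}}\label{appx:main}
We work with the unnormalized Hamiltonian \eqref{eq:H} and an $\veps_0$-local minimum, where $\veps_0=1/w_{10}$. The numbers $\lambda$ and $\veps$ of the theorem are $\gamma$ and $\veps_0$ divided by the normalization, which is at most a fixed power of $1/\gamma$.

\medskip\noindent\textbf{(a) Reduction to classical modes.}
The term $H'$ contributes at most $4w_8$ to the first two derivatives in Eq.~\eqref{eq:geo}. Each source therefore has $\Delta\le5w_8/J$. By Eq.~\eqref{eq:robust}, we can move all sources to exact minima. This changes the state, the energy, and its derivatives with respect to node gates by $\OO(nw_8/w_{11})\le\veps_0$, for all values of the node gates. From now on the sources are exact, and the node gates form a $2\veps_0$-local minimum.

The operator $H'$ is block diagonal in the flags. By Lemma~\ref{lem:source}, $\bra H'\ket$ is an average over independent classical modes. A node in mode $x$ applies an isometry $\hat V_x$ from its in-wires to its outputs, and different modes have orthogonal ranges. Each $\bra\hat T\ket$ is the failure probability of the test conditioned on its assignments. This expression for $\bra H'\ket$ makes sense for arbitrary isometries $\hat V_x$.

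\medskip\noindent\textbf{(b) Comparisons at one node.}
Let $\mc X$ be a set of modes of a node. If the node is a variable gate node, assume that $\ms{pass}\notin\mc X$. We claim that \emph{no replacement of the channels from in-wires to out-wires, answers, and label in these modes lowers the energy by more than $\veps_0$.} The argument uses unoccupied dimensions, as in low-rank semidefinite programming \cite{Burer}.

The isometries $\hat V_x$ together occupy at most $D_{\rm in}D_{\rm out}$ dimensions of $\ms T$. Dilate the new channels to isometries $\hat V'_x$ that use mutually orthogonal, unoccupied parts of $\ms T$. The generator $\sum_{x\in\mc X}(\hat V'_x\hat V_x^\dag-\text{h.c.})$ has norm one. It sends $\hat V_x$ to $\cos t\,\hat V_x+\sin t\,\hat V_x'$ for $x\in\mc X$ and fixes the other modes. Hence $e''(0)$ is twice the energy change of the replacement, which proves the claim.

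We will use the following \emph{rarity bound} when $\mc X$ consists of special modes. Only $\OO(1)$ tests assign a mode from $\mc X$ to the node. Tests that assign only other modes to it do not change. Every remaining term changes by at most its weight times $\Pr(\mc X)$. These changes add up to
\begin{equation}\label{eq:rare}
 \OO(nw_4/w_5)\quad\text{in general},\qquad \OO(nw_4/w_7)\quad\text{for blind modes}.
\end{equation}

\medskip\noindent\textbf{(c) The labels are correct.}
Correcting the label in the modes covered by (b) changes no term except $\hat\ell_v$. These modes thus contribute at most $w_7\veps_0\le w_8^{-99}$ to $\bra\hat\ell_v\ket$.

It remains to treat the pass isometry $\hat V$ of a variable gate node. Let $\Pi_0$ project onto label $0$, and put $\hat V^\perp=(\id-\Pi_0)\hat V$. Let $P_\tau$ be the spectral projector of $\hat V^\perp\hat V^{\perp\dag}$ for eigenvalues above $\tau^2$, where $\tau=w_8^{-25}$. Choose a partial isometry $\Gamma$ on $\ms L\otimes\ms T$ whose initial space consists of the nonzero labels tensored with the trash support of $\hat V$. Its final space has label $0$ and trash orthogonal to $|0\ket$ and to all occupied trash. Under the generator $X=\Gamma P_\tau-\text{h.c.}$,
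\[
 \hat V\to\Pi_0\hat V+\cos t\,\hat V^\perp+\sin t\,\Gamma\hat V^\perp+\OO(\tau),
\]
with the same error in the derivatives. The leading part multiplies the probability of a wrong label by $\cos^2t$. It changes no other term, including (U).

An output vector $z$ of another mode obeys $\hat V^\dag z=0$. Hence $\hat V^{\perp\dag}z=-\hat V^\dag\Pi_0z$ and $\|Xz\|=\|P_\tau z\|\le\|\Pi_0z\|/\tau$. All errors in $e''(0)$ are therefore $\OO(w_8\tau+w_8^{1-99/2}/\tau)$. The condition $e''(0)\ge-2\veps_0$ now gives
\begin{equation}\label{eq:label}
 \bra\hat\ell_v\ket\le w_8^{-20}\qquad\text{for every node }v.
\end{equation}
Wrong labels remain negligible after conditioning on any test assignment, as these have probability at least $1/w_8$.

This lets us implement the rotations \eqref{eq:rot} on chosen special modes of two adjacent nodes. For the sender, with chosen modes $x_q$, use the generator $\sum_qX_q\otimes|x_q\ket\bra x_q|_{\ms L}$, where $X_q$ acts on out-wires and trash. For the receiver, let $W$ be the direct sum of its chosen $\hat V_x$, let $\Pi$ project onto their labels, and use $\Theta X\Theta$. Outputs of other modes are annihilated by these generators unless their label is wrong. So the branches in which neither node is in a chosen mode contribute $\OO(w_8^{-9})$ to the derivatives of the energy. The rarity bound therefore also applies to $e''(0)$ for these rotations.

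\medskip\noindent\textbf{(d) Calibration.}
Call a mode a \emph{cut within $\tau$} if its isometry is within $\tau$ of $G\otimes|\xi\ket$. Here $G$ is a unitary from the in-wires to the answers, and $\xi$ is a state of the other outputs. A cut makes the out-wires independent of everything upstream, up to $\OO(\tau)$. Put
\[
 \tau_B=\sqrt{w_3/w_4}=w_3^{-9/2},\qquad\tau_C=\sqrt{w_1/w_2}=\gamma^{45}.
\]
We proceed by induction over the layers. The hypothesis is that all blind modes of the gate nodes in the current layer are cuts within $o(1)$. It holds for the preparation nodes, which have no in-wires.

\emph{Step 1: wires into relays.} Test (B) is a wire test. Its sender has four blind modes, whose outputs other than the answers are pure up to $o(1)$ by hypothesis. Its receiver is the direct sum of the five special modes of the relay, with $\zeta=\id/5$. Apart from (B) and (B$'$), all tests that assign one of these nine modes have weight at most $w_2$. By (b), neither node can increase
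\begin{equation}\label{eq:score}
 w_4S/4+w_3y/2
\end{equation}
by more than $\OO(w_2)$. Thus $\Delta_s,\Delta_r\le(4+o(1))w_3/w_4$.

If $\|M\|\le1/10$, then $S\le\|R\|_1/10$, so $9S\le\Delta_r$ and $w_4S/4\le w_3/8$. A receiver that always answers with $\sigma_y=+1$ attains $w_3/2$ in Eq.~\eqref{eq:score}. Comparing with it gives $y\ge1/2$. This verifies (iv) of Lemma~\ref{lem:saddle}. Equation~\eqref{eq:label} gives (ii) up to $o(1)$, and the rotations from (c) give $S''(0)\le\OO(w_3/w_4)$.

Hence $S=2-o(1)$. Lemma~\ref{lem:near} improves this to a failure probability $\OO(\tau_B^2)$ and provides a frame $F_e$. By Lemma~\ref{lem:rigid}, each special mode of the relay is a cut within $\OO(\tau_B)$, with unitary $F_e^\dag$. This bound does not depend on the $o(1)$ in the hypothesis, so errors do not accumulate from layer to layer.

\emph{Step 2: wires out of relays.} Consider test (C) for a wire $e$ from a relay to a gate node of the next layer. Both relays feeding that node are in modes that are cuts. Up to $\OO(\tau_B)$, in values and derivatives, we thus have a wire test with pure sender states. The receiver is the mode $\ms{read}(e)$, and $\zeta$ is the state emitted by the stopped relay, if there is one. Note that $w_2\tau_B=o(1)$.

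The sender can realize its best response by overwriting its out-wire. Neither this nor the rotations affect the relay's own answer, so (B) and (B$'$) on its in-wire stay exactly constant. Apart from these and from (C) and (C$'$) on $e$, all tests that assign a chosen mode have weight at most one. Step 1 therefore applies with $(w_2,w_1,1)$ in place of $(w_4,w_3,w_2)$. It gives a failure probability $\OO(\tau_C^2)$ and a frame $F_e$.

\emph{Step 3: the next blind modes.} Fix a mode $\ms{blind}(e,q)$ of that gate node, with channel $\Phi$ to the wire $e$. Its weighted contribution to (B) and (B$'$) is $\Tr[\rho\,\Phi^\dag(h)]$. Here $\rho$ is the unconditioned state of the in-wires, and the $2\times2$ matrix $h$ depends only on the special modes of the next relay. Put $Z=\Phi^\dag(h)-\lambda_{\min}(h)\id\ge0$.

Compare with the channel that undoes the frames of the in-wires, moves them to the answers, and prepares a ground state of $h$ on $e$. It fails test (A) with probability $\OO(\tau_C)$. If $f_A$ is the present failure probability, (b) gives
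\begin{equation}\label{eq:blind}
 \Tr(\rho Z)+f_A/w_6\le\OO(\tau_C/w_6)+\OO(nw_4/w_7)=\OO(\tau_C/w_6).
\end{equation}
By Lemma~\ref{lem:rigid}, the blind mode is a cut within $\OO(\sqrt{\tau_C})$. This completes the induction.

We record a further consequence. Conditioned on its relays being in send modes, a gate node receives a nearly maximally mixed input. Therefore
\begin{equation}\label{eq:full}
 \|\rho^{-1}\|=\OO(w_5^2)\qquad\text{and, by Eq.~\eqref{eq:blind},}\qquad\|Z\|=\OO(w_5^2/w_6).
\end{equation}

Finally, consider test (C) on a wire $e$ into a relay. Its readout is already calibrated by Step 1. Comparing with a sender that prepares $F_e|q\ket$ bounds the failure probability by $\OO(\tau_C^2)$. We conclude that, on every internal wire, \emph{$\ms P(e,q)$ prepares $F_e|q\ket$ and $\ms R(e)$ implements $F_e^\dag$, within $\OO(\tau_C)$.} Because of the cuts, this holds whatever the unassigned nodes do. For output qubits we set $F_e=\id$.

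\medskip\noindent\textbf{(e) The tests are shielded from pass modes.}
Change the pass isometries of any set of nodes arbitrarily. Each pair (B), (B$'$) changes by $\OO(w_5^2/w_6)$, by Eq.~\eqref{eq:full}. In a test of type (C), (C$'$), (G), or (U), every path from an unassigned node to a checked register crosses a relay in a special mode. Such a test changes by $\OO(w_2\tau_B)$, unless it is the test (G) or (U) of a changed node. Tests (A) and label terms have weight at most $1/w_6$. So all terms other than $\gamma O$ and the tests (G) and (U) of the changed nodes change by at most $\gamma^{10}$ in total.

\medskip\noindent\textbf{(f) The pass modes.}
Let $v$ be a relay or a fixed gate node, and express its pass channel in the frames of its wires. Let $f$ be the average failure probability of this channel with respect to $G_v$, as in Lemma~\ref{lem:rigid}. By (d), test (G) has the value $f+\OO(\tau_C)$. Replacing the channel by $G_v$ changes $\bra O\ket$ by $\OO(\sqrt f)$. Hence (b) and (e) give $f\le\OO(\gamma^{10}+\gamma\sqrt f)$. So $f=\OO(\gamma^2)$, and the pass channel is within $\OO(\gamma)$ of $G_v$.

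Let $v$ be a variable gate node with pass isometry $\hat V$, and let $P$ be the projector checked in (U). Both have the same rank $d\in\{2,4\}$. Up to $\OO(\tau_C)$, test (U) has the value $d^{-1}\sum_k\sin^2\theta_k$, where $\theta_k$ are the principal angles between their ranges. Let $\theta$ be the largest angle, with principal vectors $z\in\ran\hat V$ and $p\in\ran P$. We show that $\theta=\OO(\gamma)$ and may assume $\sin\theta\ge\gamma$.

The unit vector $z'=(p-\cos\theta\,z)/\sin\theta$ is orthogonal to $\ran\hat V$. The generator $|z'\ket\bra z|-\text{h.c.}$ turns $\sin^2\theta$ into $\sin^2(\theta-t)$. It acts on other modes only through their overlap with $p$, which has label $0$. By Eq.~\eqref{eq:label}, this contributes $\OO(w_8^{-9}/\gamma)$ to the derivatives. By (e), the rest of the energy varies by $\OO(\gamma)$. It is a trigonometric polynomial of degree two in $t$, so its derivatives are also $\OO(\gamma)$. Stationarity gives $|\sin2\theta|=\OO(\gamma)$ and $\cos2\theta\ge-\OO(\gamma)$, hence $\theta=\OO(\gamma)$.

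In the frames, the pass channel is therefore within $\OO(\gamma)$ of a unitary $u_v$. Such a unitary can be computed classically, by simulating the assignments $\ms P$, $\ms{pass}$, $\ms R$ around $v$ and using Lemma~\ref{lem:rigid}. Because of the cuts, this involves only $\OO(1)$ gates. This defines $\bm u$.

With probability $1-\OO(n/w_5)$, all nodes are in pass mode. The frames then cancel on every internal wire, and the output is within $\OO(n\gamma)$ of the target state at $\bm u$.

\medskip\noindent\textbf{(g) The value of the energy.}
By Lemma~\ref{lem:near}, we have $y=\OO(\tau_B)$ in (B$'$) and $y=\OO(\tau_C)$ in (C$'$). Each of these tests contributes half its weight, up to $\OO(\gamma^{10})$.

For (B), repeat the comparisons of Step 1. We now know that the sender's best response differs from its present wire states by $\OO(\tau_B)$. The receiver's best response can be realized by exact cuts within $\OO(\tau_B)$ of its present modes. In both comparisons the other terms change by only $\OO(w_3\tau_B)$. So $w_4\Delta_s$ and $w_4\Delta_r$ are $\OO(w_3\tau_B)$, and Lemma~\ref{lem:near} bounds the weighted test by the same quantity.

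For (C), the comparisons in (d) likewise change the prepared states or the readout channel by only $\OO(\tau_C)$. The weighted test is therefore $\OO(w_1\tau_C+w_2\tau_B)$. Both bounds are below $\gamma^{10}$. Each test (G) or (U) contributes $\OO(\gamma^2)$ by (f). Altogether,
\begin{equation}\label{eq:value}
 \bra H\ket=E_*+\gamma E_{\mc C}(\bm u)+\OO(n\gamma^2).
\end{equation}
Here the unnormalized $E_*$ is $J$ times the sum of the variational minima of the sources, plus half the total weight of the tests (B$'$) and (C$'$).

\medskip\noindent\textbf{(h) The embedding.}
To define $\iota(\bm u')$, multiply the gate of each variable gate node from the left by a controlled unitary. If the label is $0$, it applies $u'_vu_v^\dag$, expressed in the frames, to the out-wires. By Eqs.~\eqref{eq:label} and \eqref{eq:full}, the label of a gate node is wrong with probability $\OO(w_5^2w_8^{-20})$ for \emph{every} input. Up to an energy error $\OO(nw_5w_8^{-9})$, the map $\iota$ thus changes only the pass modes.

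A unitary on the out-wires of a node does not affect its own test (U). By (e), Eq.~\eqref{eq:value} and the bound on the output state hold for all $\bm u'$. Since $n\gamma=c_0\eta$, a small $c_0$ gives statement (a) of the theorem, even with $\eta/5$ in place of $\eta$.

The map $\iota$ sends curves of the form \eqref{eq:geo} through $\bm u$ to curves of the same form through $\bm U$. Along such a curve, the difference in Eq.~\eqref{eq:emulate} is a sum of exponentials $\mathrm e^{\mathrm i\omega t}$ with $|\omega|\le2$, bounded by $\lambda\eta/5$ for all real $t$. Bernstein's inequality bounds its first two derivatives by $2\lambda\eta/5$ and $4\lambda\eta/5$. Since $\veps\le\lambda\eta/5$, statement (b) follows.

For statement (c), note that every test requires a raised flag. All terms of $H$ thus annihilate the subspace in which each source is in the state $\phi/\|\phi\|$, all labels are $0$, and the output lies in $\ker O$. These conditions are commuting projectors. A source violates its condition with probability at most $2\mu^2$, because $\|\psi\|^2\ge g_*\ge1$. The labels and the output violate theirs with total probability $\OO(n\gamma)$. A union bound completes the proof. \qed

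\section{Proof of Theorem~\ref{thm:haar}}\label{appx:haar}
\noindent\textbf{(a)} Let $\mc S$ be a set of $\OO(1)$ gates that contains gate $i$, and let $E_{\mc S}$ be the average of $E$ over all other gates. By Jensen's inequality, $V_i$ is at least the mean square of $E_{\mc S}-\avg_{U_i}E_{\mc S}$. This function lies in one of finitely many finite-dimensional spaces of polynomials, on which all norms are equivalent. So $V_i\ge\text{const}\cdot\delta^2$ if $E_{\mc S}$ differs by $\delta$ between two configurations that differ only in $U_i$.

For a node, let $\mc S$ consist of the node and its sources, with the sources at exact minima. Compare a gate that writes the correct label and sets the trash to $|1\ket$ with the same gate followed by a flip of one label bit. Only the label term changes, by $1/w_7$.

For a source gate, let $\mc S$ consist of the three gates of that source. Identity gates give $g=1$. Changing one gate so that it flips $a$, flips $a'$, or shifts $c$ gives $g=0$. The energy changes by at least $J-w_8$. After normalization, both differences are at least a fixed power of $\gamma$.

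\medskip\noindent\textbf{(b)} Source terms can be evaluated exactly. Evolve any other term backwards through the $\OO(1)$ layers of nodes whose outputs it involves. This yields $\OO(1)$ operators $P\otimes B$. Here $P$ is a Pauli string on $\OO(1)$ adjacent wires, and $B$ acts on source qudits and has norm at most that of the term. Evolve $P$ backwards through $k$ more layers of nodes, or until the circuit begins. The result is $\sum_{P'}c_{P'}P'$, with Pauli strings $P'$ on wires and flag qubits.

The algorithm keeps the strings that are trivial on the wires. This amounts to feeding maximally mixed wires into a light cone of width $\OO(k)$. Processing one node at a time, it takes time $2^{\OO(k)}$ per term.

Distinct coefficients $c_{P'}$ are uncorrelated, since each gate is Haar invariant under Pauli operators on its inputs. For a nontrivial Pauli string $P$ on the outputs of a node with gate dimension $N$ and Haar-random isometry $\hat V$, the second-moment formula gives
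\[
 \avg\frac1{D_{\rm in}}\Tr\big[(\hat V^\dag P\hat V)^2\big]=\frac{ND_{\rm in}-1}{N^2-1}\le\frac12 .
\]
Each layer thus at least halves the total mean-square coefficient of the strings that are nontrivial on the wires. The coefficients are independent of the earlier gates and the sources, which determine the expectation values of $P'\otimes B$. As the norms of the normalized terms sum to one, the root-mean-square error in $E$ is $\OO(2^{-k/2})$. Markov's inequality gives the claim with $k=\OO(1+\log(1/\theta))$. \qed

\section{Proof of Theorem~\ref{thm:bqp}}\label{appx:bqp}
\noindent\textbf{(a)} The manifold $\mc M$ has dimension $\OO(n)$, and the $k$th derivative of Eq.~\eqref{eq:geo} is at most $2^k$. Finite differences of sampled cost values therefore give the gradient and Hessian to any inverse-polynomial accuracy in polynomial time. These estimates either certify an $\veps$-local minimum or provide a normalized direction with slope or curvature below $-\veps/\operatorname{poly}(n)$. In the latter case, Taylor's theorem gives a step that lowers $E$ by $\veps^3/\operatorname{poly}(n)$. Since $0\le E\le1$, there are polynomially many steps.

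\medskip\noindent\textbf{(b)} Take a BQP circuit whose answer qubit has $\bra\sigma_z\ket=z$ with $|z|\ge1/3$, and treat all its gates as fixed. Next to the answer qubit, add a qubit with one variable gate, and let $O=(\id-\sigma_z\otimes\sigma_z)/2$ on this pair. Then $E_{\mc C}=(1-z\cos\vartheta)/2$, where $\vartheta$ is the polar angle of the added qubit.

An $\eta$-local minimum obeys $|z\sin\vartheta|\le\eta$ and $2z\cos\vartheta\ge-\eta$. For $\eta=1/10$, this forces $\cos\vartheta$ to have the sign of $z$, and the cost is within $\eta$ of its minimum. By Theorem~\ref{thm:main}, any $\veps$-local minimum of the host has cost within $3\lambda\eta$ of the optimum and can be decoded classically to the sign of $z$. \qed

\end{document}
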